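# Optimal Rates for Kernel Regression Beyond the Trace Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the eigenvalues $\mu_i$ of a kernel control regression with bounded labels when the input distribution is unknown. For every square integrable kernel with positive integral operator, we prove an oracle inequality in expectation whose complexity term is $\sum_i\min\{1,\mu_i^2/\lambda^2\}$ instead of the usual effective dimension $\sum_i\min\{1,\mu_i/\lambda\}$. Nothing is assumed about the eigenfunctions, the trace, or the diagonal of the kernel. In the worst case over all problems obeying a given eigenvalue bound and an approximation condition of order $\beta\le1$, this inequality is sharp up to universal constants, while the usual effective dimension is sharp for regularized least squares. For $\mu_i\le i^{-1/p}$, regularized least squares therefore has a uniform rate only if $p<1$, the optimal rate $n^{-\beta/(\beta+p)}$ is attainable for all $p<2$, and no method has a uniform rate if $p\ge2$. Our general method takes exponential time, but for $1<p<2$ a single convex program attains the optimal rate.

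## 1 Introduction

Let $P$ be an unknown distribution on $X\times[-1,1]$ with marginal $P_X$ and regression function $f_P^*$. From a sample $D=((x_1,y_1),\dots,(x_n,y_n))$ of $P$ we wish to construct a function $f$ with small excess least squares risk

$$\mathcal E_P(f):=\mathbb E_P(y-f(x))^2-\mathbb E_P(y-f_P^*(x))^2=\|f-f_P^*\|_{L_2(P_X)}^2 .$$

The standard kernel method for this task computes

$$f_{D,\lambda}\in\arg\min_{f\in H}\Big(\lambda\|f\|_H^q+\frac1n\sum_{i=1}^n(y_i-f(x_i))^2\Big),\tag{1}$$

where $H$ is the reproducing kernel Hilbert space (RKHS) of a kernel $k$, $\lambda>0$, and $q\ge1$.

Steinwart, Hush, and Scovel [20] analyzed the clipped version of (1) in terms of the eigenvalues $\mu_i$ of the integral operator of $k$ on $L_2(P_X)$. They assumed a bounded kernel, a decay $\mu_i\le ai^{-1/p}$ with $p<1$, an approximation error of order $\lambda^\beta$, and an interpolation inequality for the supremum norm. They obtained the rate $n^{-\beta/(\beta+p)}$ for every $q$, together with a matching lower bound for $\beta>p$. Since that lower bound holds for a fixed marginal, their result has a notable consequence: method (1), which does not know $P_X$, does as well as any method that knows $P_X$ and hence all eigenfunctions.

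This line of research includes [24, 5, 16, 9, 23], and [4] treats irregular spectra. Its complexity measure is, explicitly or implicitly, the case $r=1$ of

$$\mathcal N_r(\lambda):=\sum_{i\ge1}\min\{1,(\mu_i/\lambda)^r\},\qquad \mathcal N_\infty(\lambda):=\#\{i:\mu_i\ge\lambda\}.\tag{2}$$

The lower bounds, in contrast, rest on the count $\mathcal N_\infty$. The two quantities have the same order for polynomial decay with $p<1$. But $\mathcal N_1$ is infinite for $p\ge1$, and it can far exceed $\mathcal N_\infty$ for the long flat spectra typical of high-dimensional inputs. This leaves open whether $\mathcal N_1$ reflects a weakness of the analysis, a weakness of (1), or the cost of not knowing $P_X$.

Our goal is to answer this question for arbitrary spectra. We fix an upper bound for the eigenvalue sequence and an approximation exponent $\beta\in(0,1]$, and we impose no further bound on $k(x,x)$. The worst-case expected excess risk then turns out to be, up to universal constants, $\min\{1,\inf_\lambda(\lambda^\beta+\mathcal N_r(\lambda)/n)\}$, with $r$ as follows.

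| Method | $r$ | Rate $n^{-\beta/(\beta+p)}$ for $\mu_i\le i^{-1/p}$ |
|---|---|---|
| clipped method (1), optimally tuned | $1$ | exactly if $p<1$ |
| best method that does not know $P_X$ | $2$ | exactly if $p<2$ |
| best method that knows $P_X$ | $\infty$ | for all $p$ |

The last row is classical, and the middle row is our main result. It shows that the limit of learning from eigenvalue information is the Hilbert–Schmidt class and not the trace class. Between the two, (1) fails because the diagonal of the kernel matrix contains the trace of the whole spectral tail. This acts as an additional penalty that no $\lambda>0$ can remove.

Several earlier results point in this direction. The quantity $\mathcal N_2$ is the order of the variance of ridge regression for fixed designs. It also appears for random designs in [12], under bounded leverage scores and a sample size exceeding $\mathcal N_1$. The implicit penalty, and the possible benefit of a negative $\lambda$, are studied in [13, 22] for Gaussian or sub-Gaussian features. Koltchinskii and Giné [14] showed that the spectrum of the kernel matrix with deleted diagonal approximates that of any Hilbert–Schmidt kernel. Diagonal deletion is used for spectral clustering in [1], where the Hilbert–Schmidt norm of the noise covariance enters the signal-to-noise ratio. Finally, [7] showed for classes of sets that not knowing the marginal can destroy learnability. To our knowledge, neither a risk bound in terms of $\mathcal N_2$ alone for arbitrary designs nor a matching lower bound was available.

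Our methods avoid the diagonal by using the features $k(z_j,\cdot)$ at an independent sample of inputs $z_j$. Such features and the penalization of their coefficients are well known [3, 21, 18]. The difficulty is that, without assumptions on the eigenfunctions, their span need not approximate $f_P^*$ in $L_2(P_X)$. We show that positivity of the operator and boundedness of $f_P^*$ nevertheless force approximation in a weaker, robust sense, and that this suffices for learning.

Section 2 states the results. The upper bounds are proved in Section 3 and the lower bounds in Section 4.

## 2 Results

Throughout, $X$ is a measurable space, $P$ is a distribution on $X\times[-1,1]$, and $\nu:=P_X$. Other bounded labels are covered by rescaling. We write $f^*:=f_P^*$ and choose a version with values in $[-1,1]$. By $[t]_c$ we denote the point of $[-c,c]$ nearest to $t$, and $\widehat t:=[t]_1$ is the clipped value of $t$.

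We call a symmetric measurable function $k:X\times X\to\mathbb R$ *admissible* if $k\in L_2(\nu\otimes\nu)$ and the operator

$$Tf(x):=\int_Xk(x,x')f(x')\,d\nu(x')$$

is positive semi-definite on $L_2(\nu)$. Its eigenvalues $\mu_1\ge\mu_2\ge\dots$, extended by zeros if necessary, are square summable but need not be summable. The approximation error function is

$$A(\lambda):=\inf_{g\in L_2(\nu)}\Big(\lambda\|g\|^2+\|T^{1/2}g-f^*\|^2\Big)=\lambda\langle f^*,(T+\lambda)^{-1}f^*\rangle,\tag{3}$$

where norms and inner products of functions are those of $L_2(\nu)$. If $k$ has a separable RKHS $H$ and $\int k(x,x)\,d\nu<\infty$, then $k$ is admissible and $A(\lambda)=\inf_{f\in H}(\lambda\|f\|_H^2+\mathcal E_P(f))$. This is the function $A_2$ of [20].

To describe our first method we need Huber's loss

$$\rho(t):=\max_{|a|\le4}(2at-a^2)=\begin{cases}t^2&\text{if }|t|\le4,\\ 8|t|-16&\text{otherwise.}\end{cases}\tag{4}$$

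Let $Z=(z_1,\dots,z_n)\sim\nu^n$ be independent of $D\sim P^n$. Both can be obtained by splitting a sample of size $2n$. For $w\in\mathbb R^n$ we put

$$f_w:=\frac1{\sqrt n}\sum_{j=1}^nw_j\,k(z_j,\cdot),$$

and we denote by $g_{Z,D,\lambda}$ the function $f_w$ belonging to the unique minimizer of

$$\lambda^2|w|^2+\frac1n\sum_{i=1}^n\rho\big(f_w(x_i)-y_i\big).\tag{5}$$

Minimizing (5) amounts to solving a convex quadratic program in $O(n)$ variables.

**Theorem 1** *Let $k$ be admissible and $\mathcal N_*(\lambda):=\sum_i\min\{\mu_i/\lambda,\mu_i^2/\lambda^2\}$. Then, for all $\lambda>0$ and $n\ge1$,*

$$\mathbb E\,\mathcal E_P(\widehat g_{Z,D,\lambda})\le6A(\lambda)+858\,\frac{\mathcal N_*(\lambda)}n .$$

Although the labels are bounded, $\rho$ cannot be replaced by the least squares loss. To see this, let $n\ge2$, $X=\{0,1\}$, $\nu(\{1\})=1/n$, and $y=1-x$, and put $k(0,0)=1$, $k(0,1)=\sqrt n$, and $k(1,1)=2n$. Then $\sum_i\mu_i\le3$ and $A(\lambda)\le2\lambda$. With probability at least $1/8$, all $z_j$ equal $0$ while some $x_i$ equals $1$. In this case every $f_w$ is a multiple of $k(0,\cdot)$, and for every $\lambda$ the least squares fit is at most $1/2$ at the point $0$.

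The quantity $\mathcal N_*$ treats small eigenvalues as $\mathcal N_2$ does, but it charges more for large ones. To remove this charge we use the progressive mixture rule [6, 2]. Given a finite family $(g_J)$ of functions $X\to[-1,1]$ and a further independent sample $((x_i',y_i'))_{i\le n}$, its *mixture* is

$$\frac1n\sum_{t=1}^n\sum_J\pi_t(J)\,g_J,\qquad\text{where}\quad\pi_t(J)\propto\exp\Big(-\frac18\sum_{i<t}(y_i'-g_J(x_i'))^2\Big)\tag{6}$$

and each $\pi_t$ is a probability vector. For $J\subset\{1,\dots,n\}$, let $g_J$ be the clipped solution of (5) with the sum restricted to $i\in J$ and the factor $1/n$ retained. Let $\bar g_\lambda$ be the mixture of these $2^n$ functions. This method uses $3n$ samples.

**Theorem 2** *Let $k$ be admissible. Then, for all $\lambda>0$ and $n\ge1$,*

$$\mathbb E\,\mathcal E_P(\bar g_\lambda)\le220\,A(\lambda)+2740\,\frac{\mathcal N_2(\lambda)}n .$$

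We do not know whether this bound can be attained in polynomial time for all spectra. For polynomial decay with $1<p<2$, however, the convex method is enough.

**Corollary 3** *Let $k$ be admissible. Assume that $\mu_i\le ai^{-1/p}$ for all $i\ge1$ and $A(\lambda)\le c\lambda^\beta$ for all $\lambda>0$, where $p\in(0,2)$ and $\beta\in(0,1]$. Then, for $\lambda_n:=n^{-1/(\beta+p)}$,*

$$\mathbb E\,\mathcal E_P(\bar g_{\lambda_n})\le Kn^{-\frac\beta{\beta+p}},$$

*where $K$ depends only on $a,c,p,\beta$. If $1<p<2$, the same bound holds for $\widehat g_{Z,D,\lambda_n}$. In both cases, the mixture over $\lambda\in\{2^{-j}:0\le j\le n\}$, formed with $n$ further samples, attains this rate without knowing $a,c,p,\beta$.*

As an example, let $X\subset\mathbb R^d$ be bounded and let $\nu$ have a bounded Lebesgue density. The Sobolev space $W^m(\mathbb R^d)$ is an RKHS only for $m>d/2$, which is the case considered in [20]. For $d/4<m<d/2$, the translation invariant kernel with Fourier transform $(1+|\omega|^2)^{-m}$ has a pole on the diagonal, where we may define it arbitrarily. It is still admissible, and its eigenvalues satisfy our assumption with $p=d/(2m)$, see [8]. If $f^*$ is the restriction of a function in $W^s(\mathbb R^d)$ with $0<s\le m$, a frequency cut-off shows that we can take $\beta=s/m$. Hence (5) learns with the usual rate $n^{-2s/(2s+d)}$, although there is no RKHS in which to pose (1).

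We now turn to optimality. Every kernel with a separable RKHS is the pullback of the linear kernel $k(x,x')=\langle x,x'\rangle$ on $X=\ell_2$ under a feature map, so we use this kernel to formulate the worst case. Let $b=(b_i)$ be a non-increasing sequence of non-negative numbers with $b_1\ge1$, and let $\beta\in(0,1]$. We denote by $\mathcal P(b,\beta)$ the set of distributions on $\ell_2\times[-1,1]$ that satisfy $\mathbb E|x|^2<\infty$ and

$$\mu_i\le b_i\quad(i\ge1),\qquad\qquad A(\lambda)\le\lambda^\beta\quad(\lambda>0).$$

For $\beta=1$, the last condition says that $f^*$ lies in the unit ball of the RKHS. We compare the three risks

$$R_\infty:=\sup_\nu\inf_{\mathcal A}\sup_{P:\,P_X=\nu}\mathbb E\,\mathcal E_P(f_D),\qquad R_2:=\inf_{\mathcal A}\sup_P\mathbb E\,\mathcal E_P(f_D),\qquad R_1:=\inf_{\lambda,q}\sup_P\mathbb E\,\mathcal E_P(\widehat f_{D,\lambda}).$$

Here $P$ ranges over $\mathcal P(b,\beta)$, $\nu$ over the marginals of these distributions, and $\mathcal A$ over all learning methods $D\mapsto f_D$ based on $n$ samples. The last infimum is over all rules that choose the parameters of (1) from the data. Clearly $R_\infty\le R_2\le R_1$. Finally, $\mathcal N_r(b,\lambda)$ denotes (2) with $b_i$ in place of $\mu_i$.

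**Theorem 4** *There are universal constants $c_1,c_2>0$ such that, for all $b$ and $\beta$ as above, all $n\ge3$, and each $r\in\{1,2,\infty\}$,*

$$c_1\varepsilon_r\le R_r\le c_2\varepsilon_r,\qquad\text{where}\quad\varepsilon_r:=\min\Big\{1,\ \inf_{\lambda>0}\Big(\lambda^\beta+\frac{\mathcal N_r(b,\lambda)}n\Big)\Big\}.$$

No regularity of $b$ is required. The lower bounds use only finite dimensional distributions with noise-free labels, and the methods $\mathcal A$ see the input vectors themselves and not just kernel values.

**Corollary 5** *As $n\to\infty$, we have $R_1\to0$ if and only if $\sum_ib_i<\infty$, and $R_2\to0$ if and only if $\sum_ib_i^2<\infty$. For $b_i=i^{-1/p}$, the risk $R_r$ is of exact order $n^{-\beta/(\beta+p)}$ if $p<r$, and $R_r\ge c_1$ for all $n\ge3$ if $p\ge r$.*

The three risks also differ in finite dimensions. For instance, let $\beta=1$ and let $b$ consist of one entry $1$, followed by $n^3$ entries $n^{-2}$ and then zeros. Then $R_1$, $R_2$, and $R_\infty$ are of order $1$, $n^{-2/3}$, and $n^{-1}$, respectively.

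We emphasize that these lower bounds concern uniform guarantees, so the hard distribution depends on $n$. They do not conflict with [20], where $p<1$ and all three orders coincide.

## 3 Proofs of the Upper Bounds

For a positive trace class operator $C$ with eigenvalues $\sigma_i$ and for $\gamma>0$, we write

$$\mathcal N(C,\gamma):=\sum_i\min\{1,\sigma_i/\gamma\}=\min_\Pi\Big(\operatorname{rank}\Pi+\frac{\operatorname{tr}((1-\Pi)C)}\gamma\Big),\tag{7}$$

where $\Pi$ runs over the orthogonal projections of finite rank. The identity holds because the operator $\min\{1,C/\gamma\}$ is dominated by both $1$ and $C/\gamma$, with equality in (7) for a spectral projection. It shows that $\mathcal N(C,\gamma)$ is monotone in $C$, and that $\mathbb E\,\mathcal N(C,\gamma)\le\mathcal N(\mathbb EC,\gamma)$ for random $C$. We also note that

$$(\widehat t-a)^2\le([t]_2-a)^2\quad\text{and}\quad\min\{1,(t-a)^2\}\le([t]_2-a)^2,\qquad t\in\mathbb R,\ |a|\le1.\tag{8}$$

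Our first lemma adapts the leave-one-out analysis of least squares in [11] and [17, Theorem 1] to Huber's loss.

**Lemma 6** *Let $\Phi$ be a measurable map from $X$ to a separable Hilbert space with $\int\|\Phi\|^2d\nu<\infty$, and let $C:=\int\Phi\otimes\Phi\,d\nu$. For $\gamma>0$, let $w_D$ minimize $\gamma\|w\|^2+\frac1n\sum_{i\le n}\rho(\langle w,\Phi(x_i)\rangle-y_i)$. Then*

$$\mathbb E\,\big\|[\langle w_D,\Phi\rangle]_2-f^*\big\|^2\le\inf_w\Big(\gamma\|w\|^2+3\int\rho(\langle w,\Phi\rangle-f^*)\,d\nu\Big)+90\,\frac{\mathcal N(C,\gamma)}n .$$

*The same is true if $\rho(t)$ is replaced by $t^2$ throughout.*

**Proof:** The following argument applies to both losses. Draw $n+1$ samples and write $\Phi_j:=\Phi(x_j)$. Let $\bar w$ minimize

$$n\gamma\|w\|^2+\sum_{j=1}^{n+1}\rho(\langle w,\Phi_j\rangle-y_j),$$

and let $w^i$ minimize the same expression without the $i$th summand. Then $w^i$ is distributed as $w_D$ and is independent of $(x_i,y_i)$. We put

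$$r_j:=\langle\bar w,\Phi_j\rangle-y_j,\qquad I:=\{j:|r_j|\le3\},\qquad B:=n\gamma+\sum_{j\in I}\Phi_j\otimes\Phi_j .$$

The loss $\ell(y,t):=(y-[t]_2)^2$ has values in $[0,9]$, is $6$-Lipschitz in $t$, and satisfies $\ell(y,t)\le\rho(t-y)$. We claim that

$$\ell(y_i,\langle w^i,\Phi_i\rangle)\le\rho(r_i)+90\cdot\mathbf 1_I(i)\,\langle\Phi_i,B^{-1}\Phi_i\rangle .\tag{9}$$

For $i\notin I$ this is clear, since then $\rho(r_i)\ge9$. For $i\in I$, let $v:=w^i-\bar w$ and $\Delta_j:=\langle v,\Phi_j\rangle$. Subtracting the two first order conditions and taking the inner product with $v$ gives

$$2n\gamma\|v\|^2+\sum_{j\ne i}\big(\rho'(r_j+\Delta_j)-\rho'(r_j)\big)\Delta_j=\rho'(r_i)\Delta_i\le6|\Delta_i| .$$

All summands are non-negative by convexity. Those with $j\in I$ are at least $2\psi(\Delta_j)$, where $\psi(s):=|s|\min\{|s|,1\}$.

Let $t:=\min\{1,|\Delta_i|\}$ and choose $\theta\in(0,1]$ with $\theta|\Delta_i|=t$. Since $\psi(\theta s)\le\theta\psi(s)$, we obtain

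$$n\gamma\|\theta v\|^2+\sum_{j\in I\setminus\{i\}}\psi(\theta\Delta_j)\le3t .$$

For the indices in this sum we thus have $|\theta\Delta_j|\le3$, and hence $(\theta\Delta_j)^2\le3\psi(\theta\Delta_j)$. It follows that $\langle\theta v,B\theta v\rangle\le9t+t^2\le10t$, and the Cauchy–Schwarz inequality yields

$$t^2=\langle\theta v,\Phi_i\rangle^2\le10t\,\langle\Phi_i,B^{-1}\Phi_i\rangle .$$

Replacing $\bar w$ by $w^i$ changes the $i$th loss $\ell$ by at most $9t$, which proves (9).

Next, by (7), the sum $\sum_{i\in I}\langle\Phi_i,B^{-1}\Phi_i\rangle$ is at most $\mathcal N(\sum_{j\le n+1}\Phi_j\otimes\Phi_j,n\gamma)$, whose expectation is at most $\frac{n+1}n\mathcal N(C,\gamma)$. Averaging (9) over $i$ and using the minimality of $\bar w$, we find for every $w$ that

$$\mathbb E\,\ell(y,\langle w_D,\Phi(x)\rangle)\le\gamma\|w\|^2+\mathbb E_P\,\rho(\langle w,\Phi(x)\rangle-y)+90\,\frac{\mathcal N(C,\gamma)}n .$$

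Finally, for $|a|\le2$ and $s\in\mathbb R$ we have

$$\rho(a+s)\le a^2+2as+3\rho(s).$$

If $\rho(s)=s^2$, this follows from $\rho(a+s)\le(a+s)^2$. Otherwise $|s|>4$, and $\rho(a+s)-a^2-2as\le8|s|+4|s|\le3\rho(s)$. We apply the inequality with $a=f^*(x)-y$ and $s=\langle w,\Phi(x)\rangle-f^*(x)$. The term $2as$ has mean zero, so subtracting $\mathbb E_P(y-f^*(x))^2$ gives the assertion. ∎

We write $\nu_Z$ for the empirical measure of $Z$. The next lemma combines symmetrization with the contraction principle in the form given in [15].

**Lemma 7** *Let $\Psi$ be a measurable map from $X$ into a separable subspace of a Hilbert space, with $\int\|\Psi\|^2d\nu<\infty$. For either choice of sign,*

$$\mathbb E\sup_u\Big(\pm\int\rho(\langle u,\Psi\rangle)\,d(\nu_Z-\nu)-\|u\|^2\Big)\le\frac{64}n\int\|\Psi\|^2d\nu .$$

**Proof:** Let $\sigma_1,\dots,\sigma_n$ be independent random signs. Symmetrization, with the penalty split equally between the two copies of the sample, bounds the left hand side by

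$$\mathbb E\sup_u\Big(\frac2n\sum_j\sigma_j\,\rho(\langle u,\Psi(z_j)\rangle)-\|u\|^2\Big).$$

Since $\rho$ is $8$-Lipschitz, real functions $F,G$ and a random sign $\sigma$ satisfy

$$\mathbb E\sup_u\big(F(u)+\sigma\rho(G(u))\big)\le\tfrac12\sup_{u,u'}\big(F(u)+F(u')+8|G(u)-G(u')|\big)=\mathbb E\sup_u\big(F(u)+8\sigma G(u)\big).$$

Applying this to each $\sigma_j$ in turn, we arrive at

$$\mathbb E\sup_u\Big(\frac{16}n\sum_j\sigma_j\langle u,\Psi(z_j)\rangle-\|u\|^2\Big)=64\,\mathbb E\Big\|\frac1n\sum_j\sigma_j\Psi(z_j)\Big\|^2=\frac{64}n\int\|\Psi\|^2d\nu .\qquad∎$$

Let $(e_i)$ be orthonormal eigenfunctions for the non-zero eigenvalues of $T$. For $\nu$-almost all $z$, the function $k_z:=k(z,\cdot)$ equals $\sum_i\mu_ie_i(z)e_i$ in $L_2(\nu)$. We always use the version $Tu(z):=\langle u,k_z\rangle$ of $Tu$.

Problem (5) is the problem of Lemma 6 for $\gamma=\lambda^2$ and $\Phi_Z(x):=n^{-1/2}(k(z_j,x))_{j\le n}$. The corresponding matrix $C_Z$ has the same non-zero eigenvalues as the operator $\frac1n\sum_jk_{z_j}\otimes k_{z_j}$, whose expectation is $T^2$. By (7), we therefore have

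$$\mathbb E\,\mathcal N(C_Z,\lambda^2)\le\mathcal N(T^2,\lambda^2)=\mathcal N_2(\lambda).\tag{10}$$

**Proof of Theorem 1:** By Lemma 6, applied conditionally on $Z$, and by (10) and $\mathcal N_2\le\mathcal N_*$, it suffices to show that

$$a_Z:=\min_w\Big(\lambda^2|w|^2+\int\rho(f^*-f_w)\,d\nu\Big)\quad\text{satisfies}\quad\mathbb E\,a_Z\le2A(\lambda)+256\,\frac{\mathcal N_*(\lambda)}n .\tag{11}$$

By (4), the integral is the maximum of $2\langle u,f^*-f_w\rangle-\|u\|^2$ over the convex, weakly compact set $\mathcal U:=\{u\in L_2(\nu):|u|\le4\}$. The resulting objective is concave and weakly upper semi-continuous in $u$, and convex and continuous in $w$. Hence the minimax theorem [19] applies. Since $\langle u,f_w\rangle=n^{-1/2}\sum_jw_jTu(z_j)$, minimizing over $w$ gives

$$a_Z=\max_{u\in\mathcal U}\Big(2\langle u,f^*\rangle-\|u\|^2-\int(Tu/\lambda)^2\,d\nu_Z\Big).\tag{12}$$

We put $Q(u):=\|u\|^2+\langle u,Tu\rangle/\lambda$ and

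$$\xi:=\sup_{u\in L_2(\nu)}\Big(\int\rho(Tu/\lambda)\,d(\nu-\nu_Z)-\frac{Q(u)}4\Big).$$

By (3) and the Cauchy–Schwarz inequality,

$$2\langle u,f^*\rangle\le2\sqrt{A(\lambda)Q(u)}\le2A(\lambda)+\frac{Q(u)}2 .$$

Moreover, for $u\in\mathcal U$, taking $a=u(x)/2$ in (4) yields

$$\int(Tu/\lambda)^2\,d\nu_Z\ge\int\rho(Tu/\lambda)\,d\nu-\frac{Q(u)}4-\xi\ge\frac{\langle u,Tu\rangle}\lambda-\frac{\|u\|^2}4-\frac{Q(u)}4-\xi .$$

We insert both estimates into (12). Since $T$ is positive, we have $\|u\|^2\le Q(u)$, and thus $a_Z\le2A(\lambda)+\xi$.

The substitution $u'=\frac12\lambda^{-1/2}(T+\lambda)^{1/2}u$ turns $\xi$ into the supremum of Lemma 7 for $\Psi(z):=2\lambda^{-1/2}(T+\lambda)^{-1/2}k_z$. Since

$$\int\|\Psi\|^2d\nu=4\sum_i\frac{\mu_i^2}{\lambda(\mu_i+\lambda)}\le4\,\mathcal N_*(\lambda),$$

we obtain (11). ∎

For Theorem 2 we measure approximation by the weaker functional

$$\tau(f):=\int\min\{1,f^2\}\,d\nu,$$

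which satisfies $\tau(f+g)\le2\tau(f)+2\tau(g)$. The coefficients in the next lemma come from a fit that knows $f^*$ and the leading eigenfunctions. They are used only in the analysis.

**Lemma 8** *There is a measurable choice $w=w(Z)\in\mathbb R^n$ such that*

$$\mathbb E\big(\lambda^2|w|^2+\tau(f_w-f^*)\big)\le22A(\lambda)+256\,\frac{\mathcal N_2(\lambda)}n .$$

**Proof:** Let $m:=\mathcal N_\infty(\lambda)$, $\varphi:=(\sqrt{\mu_i}\,e_i)_{i\le m}$, and $k'(z,x):=k(z,x)-\langle\varphi(z),\varphi(x)\rangle$. The integral operator $T'$ of $k'$ satisfies

$$\|T'\|\le\lambda\qquad\text{and}\qquad\int\|k'_z\|^2\,d\nu(z)=\lambda^2(\mathcal N_2(\lambda)-m).\tag{13}$$

Since $\lambda/(\mu+\lambda)\ge1/2$ for $0\le\mu<\lambda$, expanding (3) in eigenfunctions shows that

$$\inf_{v\in\mathbb R^m}\big(\lambda|v|^2+\|\langle v,\varphi\rangle-f^*\|^2\big)\le2A(\lambda).\tag{14}$$

Let $v$ minimize $\lambda|v|^2+\int\rho(\langle v,\varphi\rangle-f^*)\,d\nu_Z$, and put $g:=\langle v,\varphi\rangle$. Lemma 6 for the labels $f^*(z_j)$, together with (8) and (14), gives

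$$\mathbb E\,\tau(g-f^*)\le6A(\lambda)+90\,m/n.\tag{15}$$

With $a_j:=[f^*(z_j)-g(z_j)]_4$, the first order condition for $v$ reads $\lambda v=\frac1n\sum_ja_j\varphi(z_j)$. We define $w_j:=a_j/(\lambda\sqrt n)$. Then

$$f_w=g+g',\qquad\text{where}\quad g':=\frac1{\lambda n}\sum_ja_jk'_{z_j}.$$

Because $[t]_4^2\le\rho(t)$, the quantity $\lambda^2|w|^2=\frac1n\sum_ja_j^2$ is at most the minimal value of the problem defining $v$. Hence (14) implies

$$\mathbb E\,\lambda^2|w|^2\le2A(\lambda).\tag{16}$$

It remains to bound $g'$, and here we use that the $a_j$ are bounded. Let $\xi'$ be the supremum of Lemma 7 with the positive sign and $\Psi(z):=k'_z/\lambda$. For every $u\in L_2(\nu)$, (4) and (13) give

$$2\langle u,g'\rangle=\frac1n\sum_j2a_j\frac{T'u(z_j)}\lambda\le\lambda^2|w|^2+\int\rho(T'u/\lambda)\,d\nu_Z\le\lambda^2|w|^2+2\|u\|^2+\xi' .$$

The choice $u=g'/2$ yields $\|g'\|^2\le2\lambda^2|w|^2+2\xi'$. By (16), Lemma 7, and (13),

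$$\mathbb E\|g'\|^2\le4A(\lambda)+128\,(\mathcal N_2(\lambda)-m)/n.\tag{17}$$

Since $\tau(f_w-f^*)\le2\tau(g-f^*)+2\|g'\|^2$, the assertion follows from (15), (16), and (17). ∎

The following property of mixtures is well known [6, 2]. We include its short proof.

**Lemma 9** *Let $\bar g$ be the mixture (6) of a fixed finite family $(g_J)_{J\in\mathcal J}$ of functions $X\to[-1,1]$. For every non-empty $\mathcal J_0\subset\mathcal J$,*

$$\mathbb E\,\mathcal E_P(\bar g)\le\frac1{|\mathcal J_0|}\sum_{J\in\mathcal J_0}\mathcal E_P(g_J)+\frac8n\log\frac{|\mathcal J|}{|\mathcal J_0|}.$$

**Proof:** Put $h_t:=\sum_J\pi_t(J)g_J$ and $L_J:=\sum_{t\le n}(y_t'-g_J(x_t'))^2$. The function $s\mapsto e^{-s^2/8}$ is concave on $[-2,2]$. Applying Jensen's inequality at each $t$ and telescoping the normalizing constants of the $\pi_t$, we find

$$\sum_{t=1}^n(y_t'-h_t(x_t'))^2\le-8\log\Big(\frac1{|\mathcal J|}\sum_{J\in\mathcal J}e^{-L_J/8}\Big)\le\frac1{|\mathcal J_0|}\sum_{J\in\mathcal J_0}L_J+8\log\frac{|\mathcal J|}{|\mathcal J_0|}.$$

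Now take expectations, and use that $h_t$ is independent of $(x_t',y_t')$ and that $\mathcal E_P$ is convex. ∎

**Proof of Theorem 2:** As in random sample consensus [10], we exploit that many subsamples avoid the points at which our approximation fails. Fix $Z$, let $w$ be as in Lemma 8, and put $G:=\{|f_w-f^*|\le1\}$. Then

$$\tau(f_w-f^*)=\int_G(f_w-f^*)^2\,d\nu+\nu(X\setminus G).$$

Let $\mathcal J_0$ consist of all subsets of $\{i:x_i\in G\}$. The last term in Lemma 9 then has expectation $8\log2\cdot\nu(X\setminus G)\le6\,\nu(X\setminus G)$.

A uniformly distributed element of $\mathcal J_0$ can be written as $J=\{i:\eta_i\mathbf 1_G(x_i)=1\}$ with independent fair bits $\eta_i$. On the input space $X\times\{0,1\}$ we put $\chi(x,\eta):=\eta\mathbf 1_G(x)$ and consider the features $\chi\Phi_Z$ and the labels $\chi y$. The regression function is $\chi f^*$, and the second moment matrix of the features is dominated by $C_Z$. The associated problem in Lemma 6 is exactly (5) restricted to $J$. Therefore Lemma 6 and (8) give

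$$\frac12\,\mathbb E\int_G(g_J-f^*)^2\,d\nu\le\lambda^2|w|^2+\frac32\int_G(f_w-f^*)^2\,d\nu+90\,\frac{\mathcal N(C_Z,\lambda^2)}n .$$

Outside $G$ we use $(g_J-f^*)^2\le4$. Lemma 9, applied conditionally on $Z$ and $D$, now yields

$$\mathbb E\big(\mathcal E_P(\bar g_\lambda)\,\big|\,Z\big)\le10\big(\lambda^2|w|^2+\tau(f_w-f^*)\big)+180\,\frac{\mathcal N(C_Z,\lambda^2)}n .$$

Lemma 8 and (10) complete the proof. ∎

**Proof of Corollary 3:** Splitting the defining sums at $i=(a/\lambda)^p$ shows that, for $\lambda\le1$, we have $\mathcal N_r(\lambda)\le K'\lambda^{-p}$ if $p<r$, and $\mathcal N_*(\lambda)\le K'\lambda^{-p}$ if $1<p<2$. Here $K'$ depends only on $a$, $p$, and $r$. The rates thus follow from Theorems 1 and 2.

For all $n$ exceeding a bound that depends only on $\beta+p$, the grid contains a point of $[\lambda_n/2,\lambda_n]$. By Lemma 9, mixing over the grid costs at most $8\log(n+1)/n$. The remaining $n$ are absorbed into $K$, since the excess risk never exceeds $4$. ∎

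**Proof of the upper bounds in Theorem 4:** All three risks are at most $4$, and $\mathcal N_r(\lambda)\le\mathcal N_r(b,\lambda)$ on $\mathcal P(b,\beta)$. It therefore suffices to attain a constant multiple of $A(\lambda)+\mathcal N_r(\lambda)/n$ for each $\lambda$.

For $r=2$, we apply Theorem 2 with samples of size $\lfloor n/3\rfloor\ge n/5$. For $r=1$, we take $q=2$ and apply (8) and Lemma 6 with the least squares loss and $\Phi(x)=x$. For $r=\infty$, we use $\sum_{i\le m}\hat\theta_ie_i$, where $m=\mathcal N_\infty(\lambda)$ and $\hat\theta_i:=\frac1n\sum_jy_je_i(x_j)$. Each $\hat\theta_i$ is unbiased for $\langle f^*,e_i\rangle$ and has variance at most $1/n$, while the squared bias of the projection is at most $2A(\lambda)$ by (14). ∎

## 4 Proofs of the Lower Bounds

Fix $r\in\{1,2,\infty\}$ and put

$$\delta:=\varepsilon_r/2,\qquad\lambda:=\delta^{1/\beta},\qquad m:=\mathcal N_\infty(b,\lambda).$$

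Then $\lambda\le\delta\le1/2$ and $m\ge1$, and the definition of $\varepsilon_r$ gives

$$\mathcal N_r(b,\lambda)\ge n\delta.\tag{18}$$

We write $(u_i)$ for the unit vectors of $\ell_2$. Recall that, for the linear kernel, $T$ has the same non-zero eigenvalues as $\mathbb E\,x\otimes x$.

All distributions below have the following form. With some probability $\delta'\le\delta$ a sample is *active* and has $|y|=1$, and otherwise $(x,y)=(0,0)$. Moreover, $y=\langle w^*,x\rangle$ almost surely for a vector $w^*$ with $|w^*|^2=\delta'/\lambda$. Comparing with $0$ and with $w^*$, we then find

$$A(t)\le\delta\min\{1,t/\lambda\}\le\delta(t/\lambda)^\beta=t^\beta,\qquad t>0.$$

Hence only the eigenvalues need to be checked for membership in $\mathcal P(b,\beta)$.

**Lemma 10** *If $m\ge10^{-4}n\delta$, then $R_\infty\ge10^{-4}\delta/4$.*

**Proof:** Let $\delta':=10^{-4}\delta$ and $l:=\lceil n\delta'\rceil\le m$. An active input equals $\sqrt{\lambda l/\delta'}\,u_j$ with $j$ uniform on $\{1,\dots,l\}$, and its label is $\sigma_j$ for a fixed $\sigma\in\{-1,1\}^l$. This distribution has the required form, and its only non-zero eigenvalue is $\lambda$, with multiplicity $l\le m$. Its marginal does not depend on $\sigma$.

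Each active atom has mass at most $1/n$, so the sample misses it with probability at least $1/4$. For uniformly random $\sigma$, every prediction at a missed atom has mean squared error at least $1$. The average risk is therefore at least $\delta'/4$. ∎

By (18), Lemma 10 settles the case $r=\infty$. For $r\in\{1,2\}$ we may assume from now on that $m<10^{-4}n\delta$, and in particular that $n\delta>10^4$. By (18), there is then a finite interval $I=\{m+1,\dots,m+l\}$ such that

$$\alpha_i:=b_i/\lambda\in(0,1)\quad(i\in I),\qquad\qquad\sum_{i\in I}\alpha_i^r\ge\frac{n\delta}2+1.\tag{19}$$

In the next two proofs, $N$ denotes the number of active training samples.

**Lemma 11** *If (19) holds for $r=1$, then $R_1\ge3\delta/512$.*

**Proof:** Let $\delta':=\delta/16$ and $S:=\sum_{i\in I}\alpha_i$. An active sample has label $1$ and input

$$x=\sqrt{\lambda/\delta'}\,\big(u_1+\sqrt S\,u_j\big),$$

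where $j\in I$ is drawn with probability $\alpha_j/S$. This has the required form with $w^*=\sqrt{\delta'/\lambda}\,u_1$. The operator $T$ is the sum of a positive rank one operator of norm $\lambda$ and an operator with eigenvalues $(b_j)_{j\in I}$. Consequently $\mu_1\le2\lambda\le b_1$ and $\mu_{i+1}\le b_{m+i}\le b_{i+1}$ for $i\ge1$.

Since $\mathbb EN=n\delta'\le S/8$, we have $N\le S/4$ with probability at least $1/2$. Assume this event, and consider the vector $\sqrt{\delta'/(\lambda S)}\sum_ju_j$, where the sum runs over the distinct observed indices. It interpolates the data, and its squared norm is at most $\delta'/(4\lambda)$.

Whatever the parameters in (1), the solution has no larger norm than this interpolant, and it lies in the span of the training inputs. At an active atom with an unobserved index, it therefore predicts at most $1/2$. These atoms have total mass at least $\delta'(1-N/S)\ge3\delta'/4$. Hence the expected excess risk is at least $\frac12\cdot\frac{3\delta'}4\cdot\frac14$. ∎

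To defeat all methods, we hide the informative direction in the off-diagonal entries of the kernel matrix. The construction is a variant of the two-component Gaussian mixture models used in clustering, see e.g. [1]. It has no noise in the direction of the signal, which makes the regression function linear and bounded. An additional component masks the norm of the input.

**Lemma 12** *If (19) holds for $r=2$ and $n\delta>10^4$, then $R_2\ge\delta/6400$.*

**Proof:** We assign the elements of $I$ alternately to $I_2$ and $I_1$, starting with $I_2$. Since the $\alpha_i$ are non-increasing and less than $1$, the quantities $V:=\sum_{i\in I_1}\alpha_i^2$ and $S:=\sum_{i\in I_2}\alpha_i$ satisfy

$$S\ge V\ge n\delta/4>2500 .$$

Let $\delta':=\delta/800$. An active sample is given by

$$x=\sqrt{\lambda/\delta'}\,\Big(y\,u_1+\sum_{i\in I_1}\sqrt{\alpha_i}\,g_i\,u_i+\sqrt{S\omega}\;u_j\Big).$$

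Here $y$ is a random sign, the $g_i$ are standard normal, $\omega$ is uniform on $[0,1]$, and $j\in I_2$ is drawn with probability $\alpha_j/S$. All these variables are independent. Again we can take $w^*=\sqrt{\delta'/\lambda}\,u_1$. The operator $\mathbb E\,x\otimes x$ is diagonal, with entries $\lambda$ at the index $1$, $b_i$ at $i\in I_1$, and $b_i/2$ at $i\in I_2$. Hence this distribution belongs to $\mathcal P(b,\beta)$. So does the distribution of $(Ux,y)$ for every orthogonal map $U$ of $\operatorname{span}\{u_i:i\in I\cup\{1\}\}$.

We bound from below the risk of an arbitrary method, averaged over a Haar distributed $U$. Two tuples of vectors with the same Gram matrix differ by an orthogonal map. Given the unrotated training sample and test point $(x,y)$, the law of the rotated inputs therefore depends only on their Gram matrix.

Let us condition on the unrotated training sample, with active points $(x_t,y_t)_{t\le N}$, and on the test point being active. The prediction is then a randomized function of

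$$O:=\frac{\delta'}\lambda\Big((\langle x,x_t\rangle)_{t\le N},\ |x|^2\Big).$$

Let $\mathrm{TV}$ be the total variation distance between the conditional laws of $O$ for $y=1$ and for $y=-1$. Since $\frac12((s-1)^2+(s+1)^2)\ge1$ for all $s$, the conditional mean squared error is at least $1-\mathrm{TV}$.

To estimate $\mathrm{TV}$, let $\mathbf y:=(y_t)_{t\le N}$, and let $\Gamma$ be the $N\times|I_1|$ matrix with entries $\alpha_ig_{t,i}$, where $g_{t,i}$ are the normal variables of $x_t$. The index $j$ of the test point occurs in the training sample with probability at most $N/S\le N/V$. Outside this event,

$$O=\Big(y\,\mathbf y+\Gamma g,\ \ 1+\sum_{i\in I_1}\alpha_ig_i^2+S\omega\Big).$$

Because $S\omega$ is uniform on $[0,S]$ and independent of $g$, replacing $\sum_i\alpha_ig_i^2$ by its mean changes the law of this vector by at most

$$\frac1S\,\mathbb E\Big|\sum_{i\in I_1}\alpha_i(g_i^2-1)\Big|\le\frac{\sqrt{2V}}S\le\sqrt{2/V}$$

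in total variation. After this replacement, the last coordinate is independent of $(y,g)$. The other coordinates are normal with mean $y\,\mathbf y$ and covariance $W:=\Gamma\Gamma^\top$. If $W$ is invertible, these two normal laws have total variation distance at most $\Delta:=(\mathbf y^\top W^{-1}\mathbf y)^{1/2}$. With $\Delta:=0$ for $N=0$, we conclude that

$$\mathrm{TV}\le2N/V+2\sqrt{2/V}+\Delta.\tag{20}$$

Since $\mathbb EN=n\delta'\le V/200$, we have $N\le V/100$ with probability at least $1/2$. Fix such an $N\ge1$ and fix $\mathbf y$. The rows of $\Gamma$ are independent, identically distributed, centered and non-degenerate normal vectors, and $N\le|I_1|$. Hence $W$ is almost surely invertible, and its law is invariant under orthogonal conjugation. It follows that $\Delta^2$ is distributed as $N(W^{-1})_{11}=N/\zeta$, where $\zeta$ is the squared distance of the first row of $\Gamma$ from the span of the other rows.

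Given the other rows, $\zeta$ is a quadratic form in a standard normal vector. Its matrix is $M=\operatorname{diag}(\alpha)(1-\Pi)\operatorname{diag}(\alpha)$, where $\Pi$ is an orthogonal projection of rank less than $N$. We have $0\preceq M\preceq1$ and $\operatorname{tr}M\ge V-N\ge0.99V$. Thus $\zeta$ has conditional mean $\operatorname{tr}M$ and conditional variance at most $2\operatorname{tr}M$. By Chebyshev's inequality, $\zeta\ge0.495V$ with probability at least $1-8/(0.99V)\ge1/2$.

Altogether, with probability at least $1/4$ we have both $N\le V/100$ and $\Delta\le1/7$, and then (20) gives $\mathrm{TV}\le1/2$. The test point is active with probability $\delta'$, and the labels are noise-free. The averaged excess risk is therefore at least $\delta'/8$. ∎

**Proof of the lower bounds in Theorem 4:** If $m\ge10^{-4}n\delta$, we use Lemma 10 and $R_\infty\le R_2\le R_1$. Otherwise $r\in\{1,2\}$, and we use Lemma 11 or Lemma 12. In each case, $R_r$ is at least a universal multiple of $\delta=\varepsilon_r/2$. ∎

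**Proof of Corollary 5:** Let $r\in\{1,2\}$. If $\sum_ib_i^r<\infty$, then $\mathcal N_r(b,\lambda)$ is finite for all $\lambda>0$, and hence $\varepsilon_r\to0$. Otherwise it is infinite for all $\lambda>0$, and hence $\varepsilon_r=1$. For $b_i=i^{-1/p}$ and $p<r\le\infty$, the quantity $\mathcal N_r(b,\lambda)$ is of exact order $\lambda^{-p}$ on $(0,1]$, so $\varepsilon_r$ is of exact order $n^{-\beta/(\beta+p)}$. The assertions now follow from Theorem 4. ∎
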